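\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{On convergence of continuous matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A necessary and sufficient condition is given for a bounded set of matrices to have convergent products when new factors may be inserted at arbitrary places. Besides the convergence of all left and all right products, it consists of a determinant inequality and of an unrectifiability condition on the idempotents of the closed semigroup generated by the set. Neither of the two can be omitted, which disproves a conjecture of Vladimirov. For bounded sets that have convergent left and right products and satisfy the inequality, a test is obtained for the convergence of a particular continuous product over all subintervals.
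\end{abstract}

{\footnotesize
\noindent{\bf Key words.} Infinite matrix products, LCP sets, RCP sets, continuous products, unrectifiable sets.

\smallskip
\noindent{\bf AMS subject classification.} 15A60, 40A20, 28A75, 22A15\par}

\section{Introduction}

Consider a bounded set $\Sigma\subset\C^{d\times d}$ and a product of matrices from $\Sigma$ that grows by one factor at a time. The set is called LCP if the resulting sequence always converges when the new factors are put at the left end, RCP if it does so when they are put at the right end, and CP if it does so wherever they are inserted.

The last property is the one needed to multiply a continuum of matrices. Given a matrix function $M$ on $[0,1]$ and a finite set $\sigma=\{t_1<\dots<t_n\}$, put $P_\sigma:=M(t_1)\cdots M(t_n)$. The product of $M$ {\em converges over\/} an interval $J$ if the net $(P_\sigma)_{\sigma\subset J}$, directed by inclusion, has a limit. The set $\Sigma$ is CP exactly when this happens for all $J$ and all $M$ with values in $\Sigma\cup\{I\}$. Indeed, a net that is not Cauchy diverges along an increasing sequence of finite sets. Conversely, the factors of an insertion sequence form a countable linearly ordered set, which can be placed in $[0,1]$, with $M=I$ elsewhere.

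The study of LCP and RCP sets goes back to Daubechies and Lagarias~\cite{DL}. Holtz~\cite{H} compared the two properties for possibly infinite sets of matrices $\left[\begin{smallmatrix}I&B\\0&C\end{smallmatrix}\right]$ with uniformly contracting $C$. Her test says that a right product $A_1A_2\cdots$ of such matrices converges precisely when the idempotents $\lim_m A_n^m$ do, and it yields a description of the RCP sets of this form. Neumann and Schneider~\cite{NS} gave sufficient conditions for products taken in an arbitrary order to tend to zero. Vladimirov~\cite{V} proved that a {\em finite\/} set is CP if and only if it is both LCP and RCP, and conjectured~\cite[Section~8]{V} that this remains true for all bounded sets.\footnote{Here CP always means the insertion property, as in the introduction of~\cite{V}. In Section~3 of~\cite{V} the abbreviation also stands for ``LCP, RCP and transversal'', which is equivalent for finite sets. What is said below about the conjecture and about Theorem~8.1 of~\cite{V} refers to the insertion property.}

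The conjecture fails already for a polynomial arc of symmetric $2\times2$ matrices (Example~\ref{ex:arc}). It turns out that there are exactly two obstructions. To describe them, let $S$ be the closure of the set of all finite products from $\Sigma$, including the empty product $I$. Let $\E$ be the set of idempotents in $S$ and $\E_k$ the set of those of rank $k$. For $E\in\E$ and $T\in S$, put
$$\delta_E(T):=1-|\det(I-E+ETE)|.$$
The determinant here is that of $ETE$ acting on the range of $E$. The first condition says that deleting factors can increase this quantity only by a bounded multiple.
\begin{itemize}
\item[(A)] There is a constant $K$ such that
$$\delta_E(A_{i_1}\cdots A_{i_m})\le K\,\delta_E(A_1\cdots A_n)$$
for all $E\in\E$, all $A_1,\dots,A_n\in\Sigma$ and all $1\le i_1<\dots<i_m\le n$.
\end{itemize}
For $X\subset\E_k$, put $\diam X:=\sup_{E,F\in X}\delta_E(F)$. Call $X$ {\em null\/} if it can be covered by countably many subsets of $\E_k$ with an arbitrarily small sum of diameters. (For orthogonal projections this means zero two-dimensional Hausdorff measure.) A subset of $\E$ is null if its intersection with each $\E_k$ is null. Call $X\subset\E_k$ a {\em track\/} if it can be linearly ordered so that no matrix of rank less than $k$ is a limit of products $E_1\cdots E_n$ with $E_1<\dots<E_n$ in $X$. The second condition is the following.
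\begin{itemize}
\item[(B)] Every track is null.
\end{itemize}

The main result, Theorem~\ref{main}, is that {\em a bounded set is CP if and only if it is LCP and RCP and satisfies {\rm(A)} and {\rm(B)}}. Neither (A) nor (B) follows from the other three conditions. As in~\cite{H}, the description of the sets is deduced from a test for a particular product, stated in terms of limit idempotents (Theorem~\ref{test}, valid for bounded LCP and RCP sets that satisfy (A)).

For the orthogonal projections onto a compact set of lines in $\R^d$, the result takes a geometric form. They form a CP set if and only if the squared angle is comparable to a metric in which the set of lines is purely $1$-unrectifiable. In the plane this amounts to porosity.

\section{The closed semigroup}

Throughout, $\Sigma$ is bounded. By a theorem of Berger and Wang~\cite{BW}, a bounded LCP set generates a bounded semigroup, and by transposition so does a bounded RCP set. In either case $S$ is compact. We then use the vector norm $\|x\|:=\max_{T\in S}|Tx|$, where $|\cdot|$ is Euclidean, and the induced matrix norm. Thus $\|T\|\le1$ and $0\le\delta_E(T)\le1$ on $S$. The function $\delta$ is continuous on the compact set $\E\times S$.

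\begin{lemma}\label{closure}
If $\Sigma$ is LCP, RCP or CP, then $S$ has the same property. If {\rm(A)} holds, then it holds for factors from $S$.
\end{lemma}

\begin{proof}
In a growing product of elements of $S$, replace the $n$th new factor by a product from $\Sigma$ within $\varepsilon2^{-n}$ of it. The modified sequence converges and stays within $\varepsilon$ of the original one. Since $\varepsilon$ is arbitrary, the original sequence is Cauchy. The last assertion follows by the same replacement and continuity.
\end{proof}

\begin{lemma}\label{absorb}
Let $\Sigma$ be LCP and RCP, and let $E,F\in\E$ and $T\in S$.
\begin{itemize}
\item[\rm(i)] $\|ETE-E\|\le K_0\,\delta_E(T)$, where $K_0$ depends only on $\Sigma$.
\item[\rm(ii)] If $\delta_E(T)=0$, then $ET=TE=E$. Moreover, $\|ET-E\|+\|TE-E\|\to0$ uniformly as $\delta_E(T)\to0$.
\item[\rm(iii)] If $\delta_E(F)=0$, then either $F=E$ or $\rank F>\rank E$.
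\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $X:=ETE$, $\varepsilon:=\|X-E\|\in(0,2]$ and $m:=\lceil1/\varepsilon\rceil\le3/\varepsilon$. Since $\|X^j-E\|\le j\varepsilon$ for $j\ge1$, the identity
$$X^m-E=m(X-E)+\sum_{j=1}^{m-1}(X^j-E)(X-E)$$
gives $\|X^m-E\|\ge m\varepsilon/2\ge1/2$. On the other hand, $\delta_E(X^m)\le m\,\delta_E(T)\le3\delta_E(T)/\varepsilon$. So, if there is no $K_0$, compactness yields $E\in\E$ and $Y=EYE\in S$ with $Y\ne E$ and $\delta_E(Y)=0$. The powers of $Y$ converge to an idempotent that is invertible on the range of $E$, hence equal to $E$. Then $Y=YE=\lim Y^{n+1}=E$, a contradiction.

(ii) By (i), $ETE=E$. The left products $E,\,TE,\,ETE,\dots$ converge, so $TE=E$. The right products give $ET=E$. The second statement follows by compactness.

(iii) By (ii), $FE=EF=E$, so the range of $F$ contains that of $E$. If the ranges coincide, then $F=EF=E$.
\end{proof}

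The rank is continuous on $\E$. By (iii) and compactness, one can therefore fix $\eta\in(0,1/2]$ with the following property. Whenever $E,F,F'\in\E$ and $\delta_E(F),\delta_E(F')\le\eta$, one has $\rank F\ge\rank E$, and, if all three ranks are equal,
\begin{equation}\label{eta}
\|F-F'\|\le1/2,\qquad\delta_F(F')\le1/2.
\end{equation}

For a given $k$, let $\Lambda^kT$ be the $k$th compound of $T$, with $\Lambda^0T=1$. Choose, as above, a norm on $\Lambda^k\C^d$ such that $\|\Lambda^kT\|\le1$ for $T\in S$, and put
$$\ell(T):=-\log\|\Lambda^kT\|\in[0,\infty].$$
Then $\ell(TT')\ge\ell(T)+\ell(T')$. If $E\in\E_k$, then $\Lambda^kE$ is an idempotent of rank one, so $\Lambda^kE=u_Ev_E$ with a vector $u_E$ and a functional $v_E$, both of norm one. Hence
\begin{equation}\label{add}
\ell(TET')=\ell(TE)+\ell(ET'),\qquad\ell(ETE)=-\log(1-\delta_E(T)).
\end{equation}
In particular, for $E,F\in\E_k$,
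\begin{equation}\label{sym}
\ell(EF)+\ell(FE)=-\log(1-\delta_E(F)).
\end{equation}
Thus $\delta_E(F)=\delta_F(E)$, and $\ell(EF)\le2\delta_E(F)$ as long as $\delta_E(F)\le1/2$.

\begin{lemma}\label{necA}
A bounded CP set satisfies {\rm(A)}.
\end{lemma}

\begin{proof}
Otherwise there are $E_j\in\E$, products $Y_j$, and products $X_j$ obtained from $Y_j$ by deleting factors, such that $a_j:=\delta_{E_j}(X_j)>j\,\delta_{E_j}(Y_j)$. Put
$$n_j:=\lceil1/a_j\rceil,\qquad U_j:=(E_jX_jE_j)^{n_j},\qquad V_j:=(E_jY_jE_j)^{n_j}.$$
Then $\delta_{E_j}(U_j)\ge1-e^{-1}$ and $\delta_{E_j}(V_j)\le2/j$, so $V_j-E_j\to0$ by Lemma~\ref{absorb}. Pass to a subsequence along which $E_j\to E$ and $U_j\to U$. Then $U=EUE\ne E$. Pass to a further subsequence with $\sum_j\|V_j-E\|\le\gamma:=\|U-E\|/3$. Each of the products
$$V_1,\quad V_1U_2,\quad V_1V_2,\quad V_1V_2U_3,\quad V_1V_2V_3,\quad\dots$$
arises from the previous one by inserting factors from $S$. They lie alternately within $\gamma$ of $E$ and within $\gamma+o(1)$ of $U$. This contradicts Lemma~\ref{closure}.
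\end{proof}

\section{A convergence test}

In this section $\Sigma$ is a bounded LCP and RCP set satisfying (A), and $M:[0,1]\to S$ is an arbitrary function. For an interval $J$, possibly degenerate, let $S(J)$ be the closure of $\{P_\sigma:\sigma\subset J\}$, and let $L(J)\subset S(J)$ be the nonempty set of cluster points of the net $(P_\sigma)_{\sigma\subset J}$. The product converges over $J$ exactly when $L(J)$ is a single matrix. If $J$ is divided into a left part $J_1$ and a right part $J_2$, then, by compactness,
$$S(J)=S(J_1)S(J_2),\qquad L(J)=L(J_1)L(J_2).$$
Condition (A) gives
\begin{equation}\label{SL}
\delta_E(T)\le K\,\delta_E(T')\qquad\mbox{for all }\ T\in S(J),\ T'\in L(J),\ E\in\E.
\end{equation}

\begin{lemma}\label{onesided}
For every $t\in[0,1)$ there is a unique idempotent $E=E(t+)$ such that
$$\sup_{T\in S((t,s))}\delta_E(T)\to0\quad\mbox{and}\quad\sup_{T\in L((t,s))}\|T-E\|\to0\qquad\mbox{as }s\downarrow t.$$
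For every $s>t$, one has $E\in S((t,s))$ and $ET=T$ for all $T\in L((t,s))$. Symmetrically, for $t\in(0,1]$, the intervals $(s,t)$ determine an idempotent $E(t-)$, and $TE(t-)=T$ for $T\in L((s,t))$.
\end{lemma}

\begin{proof}
Fix a strictly decreasing sequence $t_n\to t$ and choose $A_n\in L([t_{n+1},t_n))$. The limits $Q_n:=\lim_mA_m\cdots A_n$ exist, and $Q_n=Q_{m+1}A_m\cdots A_n$. If $E$ is a cluster point of $(Q_n)$, it follows that $Q_n=EQ_n$ and then that $E=E^2$. Clearly $E\in S((t,s))$ for all $s>t$.

A finite subset of $(t,t_n)$ lies in $[t_{m+1},t_n)$ for all large $m$. So (\ref{SL}) shows that $\delta_E\le K\delta_E(Q_n)$ on $S((t,t_n))$, which proves the first limit relation. If $E'$ comes from other choices of the $A_n$ and of the cluster point, then $\delta_E(E')=\delta_{E'}(E)=0$, so $E'=E$.

Now let $T\in L((t,s))$ and $t_n<s$. Factor $T=T_nT'$ and then, successively, $T_m=T_{m+1}A_m$ for $m\ge n$, with $T_m\in L((t,t_m))$ and $A_m\in L([t_{m+1},t_m))$. Use these $A_m$ in the construction above. Since $T_{m+1}E\to E$ by Lemma~\ref{absorb}(ii),
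$$T_n=\lim_mT_{m+1}A_m\cdots A_n=\lim_mT_{m+1}EQ_n=EQ_n.$$
Hence $T=ET$. The second limit relation, and with it the uniqueness, now follows from the first one and Lemma~\ref{absorb}(ii). For $E(t-)$ use right products.
\end{proof}

\begin{theorem}\label{test}
Let $\Sigma$ be a bounded LCP and RCP set satisfying {\rm(A)}, and let $M:[0,1]\to S$. The product of $M$ converges over every subinterval of $[0,1]$ if and only if the set of all idempotents $E(t+)$ and $E(t-)$ is null.
\end{theorem}

Some preparation is needed. Call the symbols $t+$ $(0\le t<1)$ and $t-$ $(0<t\le1)$ {\em cuts}, and order them together with the real points by placing $t-$ immediately before $t$ and $t+$ immediately after it. In the order topology the cuts form a compact space, the split interval. The sets $[t+,s-]$ with $s>t$ form a neighborhood base at $t+$, and similarly at $t-$. For cuts $p\le q$, let $J(p,q)$ be the interval of real points between them, and put $L(p,q):=L(J(p,q))$.

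For $p<q$, let $G(p,q)$ be the product $E(p)E(q)$, in which the first factor is omitted if $p$ has the form $t-$ and the second is omitted if $q$ has the form $t+$. By Lemma~\ref{onesided}, $G(p,q)\in S(J(p,q))$. Suppose that $a+=r_0<\dots<r_n=b-$ and that each $T_i$ either belongs to $L(r_{i-1},r_i)$ or equals $G(r_{i-1},r_i)$. Then
\begin{equation}\label{insert}
T_1T_2\cdots T_n=E(r_0)\,T_1\,E(r_1)\,T_2\cdots T_n\,E(r_n),
\end{equation}
because $E(r_i)T_{i+1}=T_{i+1}$ if $r_i=t+$, and $T_iE(r_i)=T_i$ if $r_i=t-$.

Call an open interval $(a,b)$ {\em $k$-small\/} if there is $F\in\E_k$ with $\delta_F\le\eta$ on $S((a,b))$. By (\ref{add}), then
\begin{equation}\label{log2}
\ell(T)\le\ell(FTF)\le\log2\qquad\mbox{for all }\ T\in S((a,b)).
\end{equation}
The {\em core\/} of a $k$-small interval is the set $Z:=\{r\in[a+,b-]:\rank E(r)=k\}$. By the choice of $\eta$, all other cuts in $[a+,b-]$ have idempotents of rank greater than $k$, and any two matrices in $E(Z)$ satisfy (\ref{eta}). By Lemma~\ref{onesided}, the interval $(t,s)$ is $k$-small with $k=\rank E(t+)$ when $s$ is close to $t$, and similarly on the left of $t$.

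\begin{lemma}\label{core}
Each core $Z$ is compact, the map $r\mapsto E(r)$ is continuous on $Z$, and $E(Z)$ is a track. Countably many cores suffice to cover all but countably many cuts.
\end{lemma}

\begin{proof}
Lemma~\ref{onesided} shows that $\delta_{E(p)}(E(r))\to0$ as $r\to p$. So, by Lemma~\ref{absorb}(iii), the rank of $E(r)$ is lower semicontinuous, and $E(r)$ is continuous on each set where this rank is constant. This gives the first two assertions. Taking $T_i=G(r_{i-1},r_i)$ in (\ref{insert}) shows that $E(r_0)\cdots E(r_n)\in S((a,b))$. Hence $\ell(E(p_1)\cdots E(p_m))\le\log2$ for all $p_1<\dots<p_m$ in $Z$. Choosing one preimage in $Z$ for each element of $E(Z)$ orders this set as a track.

The union $U_k$ of all $k$-small intervals is the union of countably many of them. If $\rank E(t\pm)=k$, then either $t$ lies in one of these, so that the cut belongs to its core, or $t$ is an endpoint of a component of $U_k$. There are only countably many such endpoints.
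\end{proof}

For $p\le q$ in the core $Z$ of $(a,b)$, put
$$\delta(p,q):=\delta_{E(p)}(E(q)),\qquad W(p,q):=E(p)\,L(p,q)\,E(q).$$
By (\ref{insert}), for $p\le r\le q$ in $Z$,
\begin{equation}\label{W}
W(p,q)=W(p,r)\,W(r,q),\qquad L((a,b))=L(a+,p)\,W(p,q)\,L(q,b-).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{test}]
{\em Necessity.} By Lemma~\ref{core}, it is enough to show that $E(Z)$ is null for the nonempty core $Z$ of a $k$-small interval $(a,b)$. Each $W(p,q)$ is now a single matrix. By (\ref{add}), (\ref{log2}) and (\ref{W}), $\ell(W(p,q))=\mu(q)-\mu(p)$ for a real function $\mu$ on $Z$. Put
$$\Delta(p,q):=\ell(E(p)E(q))-\mu(q)+\mu(p)\qquad(p\le q).$$

First, these errors have small sums; the argument is that of the Saks--Henstock lemma in integration theory. Let $P$ be the product over $(a,b)$. Given $\varepsilon>0$, choose a finite set $\tau\subset(a,b)$ such that $|\ell(P_\sigma)-\ell(P)|\le\varepsilon$ whenever $\tau\subset\sigma\subset(a,b)$. The points of $\tau$ divide $Z$ into finitely many order intervals, to be called cells. Let $p_1<q_1<\dots<p_n<q_n$, each pair $p_i,q_i$ lying in one cell. Factor $P$ at these cuts and replace the factor over each $J(p_i,q_i)$ by $G(p_i,q_i)$. The resulting matrix $P'$ is a limit of products $P_\sigma$ with $\sigma\supset\tau$. By (\ref{insert}) and (\ref{add}), $\ell(P')-\ell(P)=\sum_i\Delta(p_i,q_i)$. Treating the positive and the negative terms separately, one gets
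\begin{equation}\label{SH}
\sum_i|\Delta(p_i,q_i)|\le2\varepsilon.
\end{equation}

Next, finite dimension forces some errors to be large. Put $N:=\binom dk^2+2$. Let $Y$ be an order interval of $Z$ with $D:=\diam E(Y)>0$. Call $Y$ {\em rich\/} if it contains cuts
\begin{equation}\label{rich}
p_1<q_1\le p_2<q_2\le\dots\le p_N<q_N\qquad\mbox{with}\quad\delta(p_i,q_i)\ge\frac D{2N}.
\end{equation}
We claim that there is $c>0$, depending only on $N$, such that every rich $Y$ contains a pair $p<q$ with $|\Delta(p,q)|\ge cD$. To see this, consider the kernel
$$g(p,q):=|v_{E(p)}u_{E(q)}|^2\,e^{2\mu(q)-2\mu(p)}\qquad(p,q\in Z).$$
It has rank at most $N-2$, so the $N\times N$ matrix with entries $H_{ij}:=(1-g(q_i,p_j))/D$ is singular. Since $|v_Eu_F|=e^{-\ell(EF)}$, formula (\ref{sym}) gives
$$g(p,q)=e^{-2\Delta(p,q)},\qquad g(q,p)=(1-\delta(p,q))^2\,e^{2\Delta(p,q)}\qquad(p\le q).$$
Suppose that $|\Delta|<cD$ throughout $Y$, where $c\le1/2$. As $\delta\le1-(1-\delta)^2\le2\delta$, the matrix $H$ is then entrywise within $4c$ of a lower triangular matrix with entries in $[0,2]$ and diagonal entries at least $1/(2N)$. Such matrices form a compact set of nonsingular matrices. For small $c$ this is a contradiction, and the claim is proved.

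If $Y$ is not rich, it can be split into at most $N$ order intervals whose images have diameters at most $D/(2N)$. Indeed, assign to $r\in Y$ the largest number of pairs as in (\ref{rich}) that fit into $\{r'\in Y:r'\le r\}$. This number is nondecreasing in $r$, is less than $N$, and is strictly larger at $q$ than at $p$ whenever $p<q$ and $\delta(p,q)\ge D/(2N)$. Its level sets give the splitting. The sum of the new diameters is at most $D/2$.

Now start with the cells. At each round, set aside the pieces that are rich or have $D=0$, and split the others. The sum of the diameters of the pieces not set aside tends to zero. By the claim and (\ref{SH}), the sum for the pieces set aside never exceeds $2\varepsilon/c$. Since $\varepsilon$ is arbitrary, $E(Z)$ is null.

\medskip
{\em Sufficiency.} We show, by downward induction on $k$, that the product converges over every interval $J$ such that $\rank E(t\pm)\ge k$ at all interior points $t$ of $J$. For $k=d+1$ the interval has at most one point. The case $k=0$ is the assertion of the theorem.

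Assume the statement for $k+1$. Endpoints contribute single factors, so let $J=(a,b)$. Write $L(J)=L((a,a'))\,L([a',b'])\,L((b',b))$. By Lemma~\ref{onesided}, the outer sets shrink to points as $a'\downarrow a$ and $b'\uparrow b$, so it suffices to treat $[a',b']$. By compactness, this interval is a finite disjoint union of points and of open intervals, each $j$-small for some $j\ge k$. Those with $j>k$ are covered by the induction hypothesis.

Thus one may assume that $(a,b)$ is $k$-small, with core $Z$. If no cut of $Z$ lies strictly between two cuts $p\le q$ of $[a+,b-]$, then $L(p,q)$ is a single matrix, again by the induction hypothesis. By (\ref{W}), it remains to show, for $Z\ne\emptyset$, that $W(\min Z,\max Z)$ is a single matrix.

Call a pair $p<q$ of consecutive elements of $Z$ a {\em gap}. For a gap, $W(p,q)$ is a single matrix; call $\ell(W(p,q))$ the weight of the gap. For any $p\le q$ in $Z$, let $w(p,q)$ be the total weight of the gaps contained in $[p,q]$. By (\ref{log2}) and (\ref{W}), all the weights add up to at most $\log2$.

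\smallskip
{\em Step 1. For $p\le q$ in $Z$ and $\varepsilon>0$, there is a chain $p=p_0\le q_0\le p_1\le\dots\le p_n\le q_n=q$ in $Z$ such that $\sum_i\delta(p_i,q_i)\le\varepsilon$ and, for each $i\ge1$, either $q_{i-1}=p_i$ or $(q_{i-1},p_i)$ is a gap.}

The set $E(Z)$ is compact and null, and $\delta$ is uniformly continuous. So $E(Z)$ is covered by finitely many relatively open subsets of $\E_k$ whose closures have diameters adding up to at most $\varepsilon$. Given $p_i$, choose one of these sets, $U$, containing $E(p_i)$, and let $q_i$ be the largest $r\le q$ in $Z$ with $E(r)\in\overline U$. Stop if $q_i=q$. Otherwise put $p_{i+1}:=\inf\{r\in Z:r>q_i\}$. Then $E(r)\notin U$ for all $r\in Z\cap[p_{i+1},q]$; when $r=p_{i+1}=q_i$, this follows by continuity. So no set is chosen twice, and the process ends with the required chain.

\smallskip
{\em Step 2. For $p\le q$ in $Z$ and $T,T'\in W(p,q)$,}
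\begin{equation}\label{osc}
\|T-T'\|\le4K_0K\,\bigl(w(p,q)+2\delta(p,q)\bigr).
\end{equation}

Multiply the matrices $E(p_i)E(q_i)$ and $W(q_{i-1},p_i)$ along a chain from Step~1. By (\ref{add}) and (\ref{sym}), this gives a matrix
$$R(p,q)\in E(p)\,S\,E(q)\qquad\mbox{with}\qquad\ell(R(p,q))\le w(p,q)+2\varepsilon.$$
Let $\sigma\subset J(p,q)$ be finite. Since $Z$ is compact, every point of $\sigma$ lies between the ends of a gap. Let $(r_1,s_1),\dots,(r_m,s_m)$ be these gaps, in increasing order. Enlarge $\sigma\cap J(r_j,s_j)$ to a finite set $\sigma_j\subset J(r_j,s_j)$ for which $\ell(E(r_j)P_{\sigma_j}E(s_j))$ is within $\varepsilon$ of the weight of the gap. By (\ref{add}), the product
$$V:=R(p,r_1)\,P_{\sigma_1}\,R(s_1,r_2)\,P_{\sigma_2}\cdots P_{\sigma_m}\,R(s_m,q)\,E(q)$$
(with $V:=R(p,q)E(q)$ if $m=0$) satisfies $\ell(V)\le w(p,q)+(3m+2)\varepsilon$. Moreover,
$$\delta_{E(p)}(V)\le\ell(VE(p))=\ell(V)+\ell(E(q)E(p))\le\ell(V)+2\delta(p,q).$$
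The product $P_\sigma E(q)$ is obtained from $V$ by deleting factors. Apply (A) and let $\varepsilon\to0$ to get
$$\delta_{E(p)}(P_\sigma E(q))\le K\bigl(w(p,q)+2\delta(p,q)\bigr).$$
By Lemma~\ref{absorb}(i) and passage to cluster points, both $TE(p)$ and $T'E(p)$ lie within $K_0K(w(p,q)+2\delta(p,q))$ of $E(p)$. Finally, $T-T'=(T-T')E(q)$ and $\|E(q)-E(p)\|\le1/2$, so $\|T-T'\|\le2\|(T-T')E(p)\|$. This proves (\ref{osc}).

\smallskip
{\em Step 3.} Given $\varepsilon>0$, select finitely many gaps so that the others have total weight at most $\varepsilon$. The selected gaps divide $Z$ into finitely many closed order intervals. Apply Step~1 to each of them, with tolerances adding up to $\varepsilon$. By (\ref{W}), $W(\min Z,\max Z)$ becomes a product of single matrices and of sets $W(p_i,q_i)$ with
$$\sum_iw(p_i,q_i)\le\varepsilon,\qquad\sum_i\delta(p_i,q_i)\le\varepsilon.$$
All factors have norm at most one. So, by (\ref{osc}), any two elements of $W(\min Z,\max Z)$ differ by at most $12K_0K\varepsilon$. Hence they coincide.
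\end{proof}

The rank argument in the first half of the proof is akin to the fact that the snowflake of an infinite metric space has no isometric copy in a finite-dimensional normed space~\cite{LRW}. That fact is not used here.

\section{CP sets}

The test leads to a description of all bounded CP sets.

\begin{theorem}\label{main}
A bounded set $\Sigma\subset\C^{d\times d}$ is CP if and only if it is LCP and RCP and satisfies {\rm(A)} and {\rm(B)}.
\end{theorem}

\begin{proof}
A CP set is LCP and RCP, and it satisfies (A) by Lemma~\ref{necA}. Let $X\subset\E_k$ be a track and $X_0$ a countable norm-dense subset of $X$. Place $X_0$ in $(0,1)$, preserving its order. Let $M(t)$ be the element placed at $t$, and $M(t):=I$ if there is none. By Lemma~\ref{closure} and Theorem~\ref{test}, the idempotents $E(t\pm)$ of this function form a null set.

Each $F\in X\setminus X_0$ is the limit of a sequence $M(t_n)\in X_0$ with strictly monotone $t_n$, say $t_n\downarrow t$. Then $F\in S((t,s))$ for all $s>t$, so $\delta_{E(t+)}(F)=0$. Also $\rank E(t+)\ge k$, because $E(t+)$ is a limit of ordered products from the track. By Lemma~\ref{absorb}(iii), $F=E(t+)$. Hence $X$ is null, and (B) holds.

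Conversely, assume the four conditions and let $M:[0,1]\to\Sigma\cup\{I\}$. By Lemma~\ref{core}, the idempotents $E(t\pm)$ lie in the union of a countable set and countably many tracks. They form a null set by (B), so the product converges by Theorem~\ref{test}.
\end{proof}

For a finite LCP and RCP set the two new conditions hold automatically, in agreement with~\cite{V}. Indeed, for $E\in\E$ let $\Sigma_E:=\{A\in\Sigma:AE=EA=E\}$. If $\delta_E(TAT')=0$ with $T,T'\in S$ and $A\in\Sigma$, then $ETAT'E=E$, and the convergence of periodic left and right products gives $A\in\Sigma_E$. By compactness, a product with sufficiently small $\delta_E$ has all its factors in $\Sigma_E$, and then $\delta_E$ vanishes on all its subproducts. In particular, $E$ is a limit of products from $\Sigma_E$, so $\Sigma_E=\Sigma_F$ implies $E=EF=F$. Thus $\E$ is finite, and (A) and (B) follow.

Next let $\theta(x,y)\in[0,\pi/2]$ be the angle between two lines through the origin of $\R^d$, $d\ge2$, and let $\Pi_x$ be the orthogonal projection onto $x$. Two nonnegative functions are called comparable if each is bounded by a constant multiple of the other. A metric space is {\em purely $1$-unrectifiable\/} if every Lipschitz image in it of a subset of $\R$ has zero one-dimensional Hausdorff measure.

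\begin{corollary}\label{lines}
Let $X$ be a compact set of lines through the origin of $\R^d$. The set $\{\Pi_x:x\in X\}$ is CP if and only if $\theta^2$ is comparable on $X$ to a metric $\rho$ and the space $(X,\rho)$ is purely $1$-unrectifiable. The comparability alone implies LCP, RCP and {\rm(A)}.
\end{corollary}

\begin{proof}
The idempotents of $S$ are $I$, the $\Pi_x$ with $x\in X$, and possibly $0$. For $I$ and $0$ the inequality in (A) is trivial. With $x_{n+1}:=x_0$,
$$\delta_{\Pi_{x_0}}(\Pi_{x_1}\cdots\Pi_{x_n})=1-\prod_{i=0}^n\cos\theta(x_i,x_{i+1}),$$
which is comparable to $\min\{1,\sum_i\theta(x_i,x_{i+1})^2\}$. It follows that (A) is equivalent to the existence of $K'$ with
\begin{equation}\label{chain}
\theta(x_0,x_n)^2\le K'\sum_{i=1}^n\theta(x_{i-1},x_i)^2\qquad\mbox{for all }\ x_0,\dots,x_n\in X.
\end{equation}
To derive (\ref{chain}) from (A), run through the chain and back, and delete all factors except $\Pi_{x_n}$. For the converse, apply (\ref{chain}) between consecutive retained factors. In turn, (\ref{chain}) holds exactly when $\theta^2$ is comparable to a metric; one can take for $\rho(x,y)$ the infimum of the sums in (\ref{chain}) over all chains from $x$ to $y$.

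Assume (\ref{chain}), and let $z_n=\Pi_{x_n}z_{n-1}$ in $\R^d$. The lengths $|z_n|$ converge, and $|z_n-z_{n-1}|^2=|z_{n-1}|^2-|z_n|^2\to0$. If $z_n\not\to0$, then $\sum\theta(x_{n-1},x_n)^2<\infty$, so the lines $x_n$ converge by (\ref{chain}), and then the vectors $z_n$ converge too. Thus the set is LCP and, by transposition, RCP.

Since $\delta_{\Pi_x}(\Pi_y)=\sin^2\theta(x,y)$, the null sets are those of one-dimensional Hausdorff measure zero in $(X,\rho)$. On a track, the sums $\sum\rho(x_{i-1},x_i)$ over increasing chains are bounded. Their supremum $s(x)$ over the chains ending at $x$ satisfies $s(y)-s(x)\ge\rho(x,y)$ for $x<y$, so the track is a Lipschitz image of a subset of $\R$. Conversely, such an image is a countable union of images of bounded sets on which all angles are at most $\pi/4$. Each of these is a track, since $-\log\cos\theta\le\theta^2$ for $\theta\le\pi/4$. So (B) is pure $1$-unrectifiability.
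\end{proof}

The lines through the origin of $\R^2$ form a circle of length $\pi$. A subset of it is {\em porous\/} if, for some $c>0$, every arc of length $h$ contains an open arc of length $ch$ that misses the subset.

\begin{corollary}\label{plane}
The orthogonal projections onto a set $X$ of lines through the origin of $\R^2$ form a CP set if and only if $X$ is porous.
\end{corollary}

\begin{proof}
Neither property changes when $X$ is replaced by its closure. The circle has zero two-dimensional measure, so only (\ref{chain}) needs to be checked. If $X$ is porous, a chain from $x$ to $y$, lifted to $\R$, must jump over a hole of length $c\,\theta(x,y)$. This gives (\ref{chain}) with $K'=c^{-2}$. If $X$ is not porous, then for every small $c$ some arc, of length $h$ say, has no hole of length $ch$. One half of this arc contains a monotone chain in $X$ with steps at most $2ch$ and with ends at least $h/4$ apart. The squares of its steps add up to at most $ch^2$, so (\ref{chain}) fails.
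\end{proof}

In~\cite[Theorem~8.1]{V} the condition is stated as nowhere density of $X$. For the insertion property this is not enough: the lines with slopes $1/n$ form a nowhere dense set that is not porous.

The following examples show that neither (A) nor (B) can be dropped from Theorem~\ref{main}.

\begin{example}\label{ex:arc}
Let $\Sigma$ consist of the matrices
$$A(t):=(1-t^2)\left[\begin{array}{cc}1&t\\t&t^2\end{array}\right],\qquad0\le t\le1.$$
Here $A(t)$ is $1-t^4$ times the orthogonal projection onto the line of slope $t$. If $z_n=A(t_n)z_{n-1}$ in $\R^2$ does not tend to zero, then $t_n\to0$. The lengths $|z_n|$ converge, and for $n\ge1$ the first coordinate of $z_n$ keeps its sign. So $z_n$ converges. Thus $\Sigma$ is LCP and, by symmetry, RCP. A nonzero idempotent has Euclidean norm at least one, so $\E=\{I,A(0),0\}$ and (B) holds.

Let $E:=A(0)$, and let $t_1,\dots,t_{2m+1}$ go from $0$ to $1/m$ and back in steps of $1/m^2$. The upper left entry of $A(t_1)\cdots A(t_{2m+1})$ equals $\prod_i(1-t_i^2)\prod_i(1+t_it_{i+1})$, and its logarithm is
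$$-\frac12\sum_i(t_{i+1}-t_i)^2+O(m^{-3})=O(m^{-3}).$$
So $\delta_E$ is $O(m^{-3})$ on this product, whereas $\delta_E(A(1/m))=m^{-2}$ on its middle factor. Hence (A) fails and $\Sigma$ is not CP.
\end{example}

\begin{example}\label{ex:snow}
By Assouad's embedding theorem~\cite{As}, for some $n$ there is a curve $\gamma:[0,1]\to\R^n$ with $|\gamma(s)-\gamma(t)|^2$ comparable to $|s-t|$. Let $\Pi(t)$ be the orthogonal projection of $\R^{n+1}$ onto the line through $(1,\gamma(t))$. Corollary~\ref{lines} applies with $\rho=|s-t|$. So, for every closed $C\subset[0,1]$, the set $\{\Pi(t):t\in C\}$ is LCP and RCP and satisfies (A). It is CP if and only if $C$ has Lebesgue measure zero.
\end{example}

Finally, the first two conditions of Theorem~\ref{main} can also be expressed by inequalities on $S$. Vladimirov, Elsner and Beyn~\cite{VEB} proved that a finite set is LCP exactly when it is paracontracting in some norm. Their idea of measuring the variation of trajectories can be adapted to all bounded sets by limiting the number of steps. The RCP case follows by transposition.

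\begin{proposition}
A bounded set $\Sigma$ is LCP if and only if there is a norm $\nu$ on $\C^d$ such that $\nu(Tx)<\nu(x)$ whenever $T\in S$ and $Tx\ne x$.
\end{proposition}

\begin{proof}
Let $\Sigma$ be LCP, and let $N_n(x)$ be the maximum of $\sum_{i=1}^n\|x_i-x_{i-1}\|$ over all sequences with $x_0\in Sx$ and $x_i\in Sx_{i-1}$. This is a seminorm, $N_n(x)\le2n\|x\|$, and for $T\in S$
$$N_n(Tx)\le N_n(x),\qquad N_n(Tx)+\|x-Tx\|\le N_{n+2}(x).$$
Since $S$ is LCP, $T'Ty=y$ with $T,T'\in S$ implies $Ty=y$. By compactness, for fixed $x$ and $\varepsilon>0$ there is $\beta>0$ such that $y\in Sx$ and $\|Ty-y\|\ge\varepsilon$ imply $\|T'Ty-y\|\ge\beta$. So the steps of length at least $\varepsilon$ in any of the above sequences start at $\beta$-separated points of $Sx$, and their number is bounded. Hence $N_n(x)=o(n)$. Put
$$\nu(x):=\|x\|+\sum_{n\ge1}2^{-n}N_n(x).$$
Then $\nu(Tx)\le\nu(x)$. Equality forces $N_n(Tx)=N_n(x)$ for all $n$, hence $N_{2n}(x)\ge n\|x-Tx\|$, hence $Tx=x$.

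Conversely, if $\nu$ exists, then $S$ is compact. Any two cluster points $x,y$ of a sequence $(A_n\cdots A_1z)$ satisfy $\nu(x)=\nu(y)$ and $y=Tx$ for some $T\in S$. Therefore $x=y$.
\end{proof}

\end{document}
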